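\documentclass[11pt,letterpaper]{article}
\usepackage{times,amsfonts,amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}
\renewcommand{\refname}{REFERENCES}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\cF}{\mathscr{F}}
\newcommand{\cD}{\mathscr{D}}
\newcommand{\Exp}{\mathsf{E}}
\newcommand{\Pro}{\mathsf{P}}

\begin{document}

\title{\textbf{\Large The Exact Range of Minimax Optimality of the Shiryaev-Roberts Procedure for a Brownian Drift Change}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

{\small\noindent\textbf{Abstract:}
A Brownian motion acquires a drift at a random time whose law is zero-modified exponential with unknown parameters. Banerjee and Moustakides claimed that a Shiryaev-Roberts procedure with a particular head start minimizes the worst-case detection delay for every average false alarm period $\gamma$. They reduced the claim to an inequality, which they left as a conjecture. We show that the claim is false in this generality, and we prove it wherever it is true: the inequality and the optimality both hold if and only if $\gamma\leq\bar\gamma$, where $\bar\gamma\approx29.36$ for drift $\sqrt2$. The optimality proof uses It\^o's formula and one comparison function, which serves all priors at once.}

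\section{INTRODUCTION}
Suppose we observe
$$
d\xi_t=\sqrt2\,\ind{t\geq\tau}dt+dw_t,\qquad\xi_0=0,
$$
where $\{w_t\}$ is a Wiener process independent of the change-point $\tau$. Other nonzero drifts reduce to this one by scaling. The prior is
$$
\Pro(\tau\leq0)=r\lambda,\qquad\Pro(\tau\in dt)=(1-r\lambda)\lambda e^{-\lambda t}dt\quad(t>0),
$$
with unknown $\lambda>0$ and $0\leq r\leq1/\lambda$. A detector is a stopping time $T$ of the filtration $\{\cF_t\}$ of the observations, with $\cF_0$ trivial. Its risk is $\cD(T,r,\lambda)=\Exp_{r,\lambda}[T-\tau^+|T>\tau]$. \citet{BM} posed the problem
\begin{equation}
\text{minimize}~~J(T)=\sup_{r,\lambda}\cD(T,r,\lambda)\qquad\text{subject to}~~\Exp_\infty[T]\geq\gamma,
\label{eq:problem}
\end{equation}
for a given $\gamma>0$. Here $\Pro_t,\Exp_t$ refer to a change at the fixed time $t$, and $\Pro_\infty,\Exp_\infty$ to no change.

Their main claim is that a specific Shiryaev-Roberts test $T_*$ solves \eqref{eq:problem}. One step of their argument is a conjecture supported by computation, and we know of no later proof. In fact no proof for all $\gamma$ can exist, because the claim fails for large $\gamma$. Theorem~\ref{th:main} decides it for every $\gamma$. None of the lemmas of their paper is assumed.

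We begin with the risk. Put
$$
a_\lambda(T)=\int_0^\infty e^{-\lambda t}\Exp_t[(T-t)^+]dt,\qquad
b_\lambda(T)=\int_0^\infty e^{-\lambda t}\Pro_\infty(T>t)dt.
$$
A feasible $T$ is positive, and $\Pro_t=\Pro_\infty$ on $\cF_t$. Conditioning on $\tau$ therefore gives
\begin{equation}
\cD(T,r,\lambda)=\frac{r\Exp_0[T]+(1-r\lambda)a_\lambda(T)}{r+(1-r\lambda)b_\lambda(T)},\qquad
J(T)=\max\Big\{\Exp_0[T],\,\sup_{\lambda>0}\frac{a_\lambda(T)}{b_\lambda(T)}\Big\}.
\label{eq:risk}
\end{equation}
The improper priors with $\lambda=0$ are limits of these, so admitting them does not change $J$.

The Shiryaev-Roberts statistic with head start $x\geq0$, and its passage time to a level $B>x$, are
\begin{equation}
R^x_t=xe^{u_t}+\int_0^te^{u_t-u_s}ds,\qquad T^x_B=\inf\{t:R^x_t\geq B\},
\label{eq:R}
\end{equation}
where $u_t=\sqrt2\xi_t-t$. By Girsanov's theorem, $e^{u_t-u_s}$ is the density of $\Pro_s$ with respect to $\Pro_\infty$ on $\cF_t$ when $s\leq t$. Since $dR^x_t=dt+\sqrt2R^x_td\xi_t$, the generator of the statistic is
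$$
L\phi=x^2\phi''+\phi'
$$
before the change, and $L\phi+2x\phi'$ after it.

Everything will be expressed through the functions
$$
q(x)=\int_0^\infty\frac{e^{-s}}{1+xs}ds,\qquad F(x)=xq(x)=e^{1/x}E_1(1/x),\qquad k(x)=2q(x)-1,
$$
where $E_1$ is the exponential integral. They are smooth on $[0,\infty)$, and $q$ is convex and strictly decreasing from 1 to 0. Integration by parts gives the first two identities below. The first says that $x^2F'+F=x$, and differentiating this gives the third:
\begin{equation}
xF'=1-q,\qquad F'(x)=\int_0^\infty\frac{se^{-s}}{1+xs}ds,\qquad LF=1-2xF'=k.
\label{eq:F}
\end{equation}
In particular $F'>0$ and $F''<0$. We shall use four values of $q$, which can be checked from the power series of $E_1$ \citep[formula 5.1.11]{AS}:
\begin{equation}
\begin{aligned}
q(1/4)&=0.825382\ldots,&\qquad q(5/4)&=0.552996\ldots,\\
q(1.64)&=0.49990\ldots,&q(12.34)&=0.1770\ldots.
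\end{aligned}
\label{eq:values}
\end{equation}
The following formulas are classical.

\begin{lemma}\label{lem:basic}
Let $0\leq x<B$ and $T=T^x_B$. Then $\Exp_\infty[T]=B-x$, $\Exp_0[T]=F(B)-F(x)$, and
$$
a_\lambda(T)=\Exp_\infty\Big[\int_0^Te^{-\lambda t}\{F(B)-F(R^x_t)\}dt\Big].
$$
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\subsection{The Candidate Test and the Conjecture}
The head start proposed by \citet[equation (2.10)]{BM} is the root $r_*$ of
\begin{equation}
F(r_*)=1-\frac1\gamma\int_{r_*}^{r_*+\gamma}q(x)dx.
\label{eq:rstar}
\end{equation}
We shall compare it with the zero $\bar r$ of $k$, defined by $q(\bar r)=\frac12$. By \eqref{eq:values}, $5/4<\bar r<1.64$.

\begin{lemma}\label{lem:root}
For each $\gamma>0$, equation \eqref{eq:rstar} has a unique root $r_*>0$. This root is strictly increasing in $\gamma$, and it equals $\bar r$ for exactly one value $\bar\gamma\in(0,\infty)$ of $\gamma$.
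\end{lemma}
\begin{proof}See the Appendix.\end{proof}

From now on
$$
A=r_*+\gamma,\quad R_t=R^{r_*}_t,\quad T_*=T^{r_*}_A,\quad c=F(r_*),\quad h=F-c,\quad g_*=h(A),
$$
and
$$
\ell_\lambda(\phi)=\Exp_\infty\Big[\int_0^{T_*}e^{-\lambda t}\phi(R_t)dt\Big],\qquad H(\lambda)=\ell_\lambda(h).
$$
Lemma~\ref{lem:basic} gives
\begin{equation}
\Exp_\infty[T_*]=\gamma,\qquad\Exp_0[T_*]=g_*,\qquad a_\lambda(T_*)=g_*b_\lambda(T_*)-H(\lambda).
\label{eq:Tstar}
\end{equation}
By \eqref{eq:risk}, $J(T_*)=g_*$ if $H(\lambda)\geq0$ for all $\lambda>0$, and $J(T_*)>g_*$ otherwise. The conjecture of Banerjee and Moustakides is the inequality $H\geq0$. In their notation $H(\lambda)=-f_\lambda(r_*)$.

\section{MAIN RESULTS}

\begin{theorem}\label{th:main}
Let $\bar\gamma$ be as in Lemma~\ref{lem:root}.
\begin{itemize}
\item[\rm(a)] If $\gamma\leq\bar\gamma$, then $H(\lambda)>0$ for all $\lambda>0$, and $T_*$ solves \eqref{eq:problem} with $J(T_*)=g_*$.
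\item[\rm(b)] If $\gamma>\bar\gamma$, then $H(\lambda)<0$ for all large $\lambda$, and there is a stopping time $T$ with $\Exp_\infty[T]=\gamma$ and $J(T)<J(T_*)$.
\end{itemize}
\end{theorem}

We first establish a lower bound that is valid for every $\gamma$. It follows from a tangent line inequality and needs no optimal stopping theory.

\begin{lemma}\label{lem:lower}
If $\Exp_\infty[T]\geq\gamma$, then $J(T)\geq g_*$.
\end{lemma}
\begin{proof}
The function $G(x)=\int_{r_*}^xF(y)dy$ is convex and satisfies $LG=x$. By \eqref{eq:F} and \eqref{eq:rstar},
$$
G(A)=AF(A)-r_*c-\int_{r_*}^A(1-q)dx=Ag_*.
$$
Hence $G(x)\geq Ag_*+F(A)(x-A)$. For $y\geq t$ we have $\Pro_t(T>y)=\Exp_\infty[e^{u_y-u_t}\ind{T>y}]$. Fubini's theorem, \eqref{eq:R} and It\^o's formula then give, for each $s>0$,
\begin{align*}
r_*\Exp_0[T]+\int_0^s\Exp_t[(T-t)^+]dt&\geq\Exp_\infty\Big[\int_0^{T\wedge s}R_ydy\Big]=\Exp_\infty[G(R_{T\wedge s})]\\
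&\geq Ag_*+F(A)\big(\Exp_\infty[T\wedge s]-\gamma\big).
\end{align*}
The last step uses $\Exp_\infty[R_{T\wedge s}]=r_*+\Exp_\infty[T\wedge s]$. The stochastic integrals have mean zero because $F(x)\leq x$ and every moment of $R_t$ is bounded on $[0,s]$. Integrating against $\lambda e^{-\lambda s}ds$ and writing $b_\lambda=b_\lambda(T)$, we obtain
$$
J(T)(r_*+b_\lambda)\geq r_*\Exp_0[T]+a_\lambda(T)\geq g_*(r_*+b_\lambda)+c(b_\lambda-\gamma).
$$
Divide by $r_*+b_\lambda$ and let $\lambda\downarrow0$. Since $b_\lambda\uparrow\Exp_\infty[T]\in[\gamma,\infty]$, the result follows.
\end{proof}

To find the sign of $H$, put $\beta_\lambda=\Exp_\infty[e^{-\lambda T_*}]$. If $\phi$ is $C^1$ and piecewise $C^2$ on $[0,A]$, with $\phi(r_*)=0$, then It\^o's formula gives
\begin{equation}
\ell_\lambda(L\phi)=\lambda\ell_\lambda(\phi)+\beta_\lambda\phi(A).
\label{eq:dynkin}
\end{equation}
We apply this to $h$ and to
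$$
v(x)=\int_{r_*}^x\{q(y)-1+c\}dy.
$$
From \eqref{eq:F} we have $Lh=k$ and $Lv=-h$, while \eqref{eq:rstar} says that $v(A)=0$. Therefore
\begin{equation}
\ell_\lambda(k)=\lambda H(\lambda)+\beta_\lambda g_*,\qquad\ell_\lambda(v)=-H(\lambda)/\lambda.
\label{eq:two}
\end{equation}
These two identities determine the sign of $H$ in both parts of the theorem.

\subsection{Optimality of the Test for $\gamma\leq\bar\gamma$}
We look for a nonnegative combination of $h$, $v$ and $k$. Define
$$
\rho=\kappa h-v,\qquad K=k+\alpha h,\qquad\text{where}\quad\kappa=\frac{v'(r_*)}{F'(r_*)},\quad\alpha=-\frac{k'(r_*)}{F'(r_*)}.
$$
The constants make $\rho'$ and $K'$ vanish at $r_*$. Both are positive, since $k'<0$ and, by concavity, $v'(r_*)=F(r_*)-r_*F'(r_*)>0$.

By \eqref{eq:two}, $\ell_\lambda(\rho)=(\kappa+1/\lambda)H(\lambda)$. The conjecture is thus immediate when $\rho\geq0$, and this is the case for small $\gamma$. Closer to $\bar\gamma$, the function $\rho$ dips below zero to the left of $r_*$, and we correct it with a multiple of $K$:
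$$
W=\rho+\delta^+K,\qquad\delta=\kappa-c.
$$
Write $dm=x^{-2}e^{-1/x}dx$ and $S(x)=\int_x^Ae^{1/y}dy$, and note that $L\phi\,dm=d(e^{-1/x}\phi')$. The two facts we need about $W$ involve neither $\lambda$ nor probability.

\begin{lemma}\label{lem:W}
If $r_*\leq\bar r$, then
\begin{itemize}
\item[\rm(i)] $W\geq0$ on $[0,r_*]$ and $W>0$ on $(r_*,A]$;
\item[\rm(ii)] $\int_{r_*}^ASW\,dm\geq\delta^+g_*$.
\end{itemize}
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(a)]
By Lemma~\ref{lem:root}, $r_*\leq\bar r$. Let $\eta=0$ on $[0,r_*]$ and
$$
\eta(x)=\int_{r_*}^xe^{1/y}\Big(\int_{r_*}^yW\,dm\Big)dy,\qquad r_*<x\leq A.
$$
Then $\eta$ is $C^1$ and piecewise $C^2$. By Lemma~\ref{lem:W}, it is positive on $(r_*,A]$, with $L\eta=W\ind{x>r_*}\leq W$ and $\eta(A)=\int_{r_*}^ASW\,dm\geq\delta^+g_*$. So \eqref{eq:dynkin} gives
$$
\ell_\lambda(W)\geq\ell_\lambda(L\eta)>\beta_\lambda\delta^+g_*.
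$$
On the other hand, \eqref{eq:two} gives
$$
\ell_\lambda(W)=\{\kappa+1/\lambda+\delta^+(\lambda+\alpha)\}H(\lambda)+\beta_\lambda\delta^+g_*.
$$
Hence $H(\lambda)>0$ for every $\lambda>0$. It follows that $J(T_*)=g_*$, and $T_*$ is optimal by Lemma~\ref{lem:lower}.
\end{proof}

\subsection{Loss of Optimality for $\gamma>\bar\gamma$}
A test could miss the bound of Lemma~\ref{lem:lower} and still be minimax. The next lemma excludes this for $T_*$. The better test uses a slightly larger head start, and it restores the false alarm period by raising the threshold after a long time without an alarm.

\begin{lemma}\label{lem:improve}
If $J(T_*)>g_*$, there is a stopping time $T$ with $\Exp_\infty[T]=\gamma$ and $J(T)<J(T_*)$.
\end{lemma}
\begin{proof}See the Appendix.\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}(b)]
Now $r_*>\bar r$, so $k(r_*)<0$. By \eqref{eq:two} and dominated convergence,
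$$
\lambda^2H(\lambda)\leq\lambda\ell_\lambda(k)=\Exp_\infty\Big[\int_0^{\lambda T_*}e^{-s}k(R_{s/\lambda})ds\Big]\longrightarrow k(r_*)<0\qquad(\lambda\to\infty).
$$
Thus $H(\lambda)<0$ for large $\lambda$. Consequently $J(T_*)>g_*$, and Lemma~\ref{lem:improve} applies.
\end{proof}

\section{EXAMPLES}
The decimals in this section are illustrations and are not used in the proofs. The critical constants solve
$$
q(\bar r)=\frac12,\qquad\frac1{\bar\gamma}\int_{\bar r}^{\bar r+\bar\gamma}q(x)dx=1-\frac{\bar r}2,
$$
which gives $\bar r\approx1.639$ and $\bar\gamma\approx29.36$. For a general drift $\mu$, the condition for optimality becomes $\mu^2\gamma/2\leq\bar\gamma$.

\citet{BM} display two cases, and both fall under part (a). For $\gamma=5$ they find $r_*=1.0707$. Here $\delta<0$, so $\rho$ alone proves optimality. For $\gamma=20$ they find $r_*=1.5240$. Here $\delta\approx0.15$, and the correction by $K$ is used.

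They also observe that, as $\gamma\to\infty$, the head start tends to the root $2.2998\ldots$ of $F=1$. At that point $k=2/2.2998-1\approx-0.13$. Together with the one-line estimate in the proof of part (b), this already shows that the conjecture fails for large $\gamma$.

\section{DISCUSSION}
The critical value has a simple meaning. If the change occurs when the statistic equals $x$, the expected delay is $F(A)-F(x)$. Before the change, this quantity has drift $-k(R_t)$. When $r_*>\bar r$ the drift is initially positive, so a change shortly after time 0 takes longer to detect than a change at time 0. An exponential prior with a large rate concentrates on exactly these early changes.

The closest earlier work is \citet{BM}. The formulation, the candidate $T_*$, the reduction to the sign of $H$, and the function $v$ (their $-f_0$) all come from that paper. They study $H$ through an integral equation, which is discretized and solved for sampled values of $\gamma$ and $\lambda$. The identities \eqref{eq:two} and the function $W$ take the place of that computation.

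The test with a deterministic head start is due to \citet{MPT}. For the formulas of Lemma~\ref{lem:basic}, see \citet{FS} and \citet{Pol}. Bounding a minimax risk from below by the risk under an improper uniform prior, as in Lemma~\ref{lem:lower}, is also an established method. It builds on \citet{Shiryaev}, and it is used by \citet{FS} without a head start and by \citet{PT} with one, in discrete time. The proof of Lemma~\ref{lem:improve} exploits the fact that rare long runs can raise the average false alarm period at little cost in delay, a weakness of this criterion stressed by \citet{Mei}.

The criterion $\sup_t\Exp_t[T-t|T>t]$ of \citet{Pollak} corresponds to the worst case over all priors, and Theorem~\ref{th:main} makes no assertion about it. For that criterion, \citet{Pol} proves that a randomized head start is asymptotically optimal in the Brownian model. In discrete time, \citet{Tajer} characterizes the exact value and finds that thresholds varying with time arise naturally, as \citet{MPT} had anticipated. We do not determine the solution of \eqref{eq:problem} for $\gamma>\bar\gamma$.

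\section{APPENDIX}
\noindent\textbf{Proof of Lemma~\ref{lem:basic}:}
Under $\Pro_\infty$ the process $R^x_t-t$ is a local martingale, and $0\leq R^x_t\leq B$ up to time $T$. So $\Exp_\infty[T\wedge s]=\Exp_\infty[R^x_{T\wedge s}]-x\leq B-x$. Letting $s\to\infty$ shows first that $T$ is finite and then that $\Exp_\infty[T]=B-x$. Under $\Pro_0$ the process $F(R^x_t)-t$ is a local martingale, because $LF+2xF'=1$. The same argument gives $\Exp_0[T]=F(B)-F(x)$. By the Markov property at time $t$,
$$
\Exp_t[(T-t)^+]=\Exp_\infty\big[\{F(B)-F(R^x_t)\}\ind{T>t}\big],
$$
and integration in $t$ gives the formula for $a_\lambda(T)$.\qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:root}:}
Equation \eqref{eq:rstar} reads $\Phi(r_*,\gamma)=0$, where $\Phi(x,\gamma)=F(x)-1+\int_0^1q(x+\gamma s)ds$. This function is strictly decreasing in $\gamma$. By the convexity of $q$ and \eqref{eq:F},
$$
\partial_x\Phi\geq F'(x)+q'(x)=-xF''(x)>0\qquad(x>0).
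$$
Also $\Phi(0,\gamma)<0$, and $\Phi\to\infty$ as $x\to\infty$ because $xF'\to1$. So the root exists, is unique, and increases strictly with $\gamma$. Finally, as $\gamma$ runs from 0 to $\infty$, $\Phi(\bar r,\gamma)$ decreases continuously from $(\bar r-1)/2>0$ to $\bar r/2-1<0$.\qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:W}:}
No prior appears in this proof, so we write $r$ for $r_*$.

\medskip
\noindent\textit{Step 1: a formula for $W'$.} We use the standard fact that the reciprocal of a Stieltjes function is a complete Bernstein function \citep[Theorems 6.2 and 7.3]{SSV}. Explicitly, if $\nu\neq0$ is a positive measure on $(0,\infty)$ and $\phi(x)=\int(x+t)^{-1}\nu(dt)$ is finite for $x>0$, then
$$
1/\phi(x)=a+bx+x\int(x+t)^{-1}\sigma(dt)
$$
for some $a,b\geq0$ and some positive measure $\sigma$ on $(0,\infty)$. By \eqref{eq:F} this applies to $F'$, and $a=b=1$ because $F'(0)=1$ and $xF'\to1$ at infinity. Thus
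\begin{equation}
\frac1{F'(x)}=1+x+xj(x),\qquad j(x)=\int\frac{\sigma(dt)}{x+t}=\frac1{1-q(x)}-1-\frac1x.
\label{eq:j}
\end{equation}
The equation $LF=1-2xF'$ becomes $xF''=(j-1)F'$, which yields
\begin{equation}
q'=-jF',\qquad x^2j'=1-j-xj(1+j).
\label{eq:riccati}
\end{equation}
Hence $\alpha=2j(r)$ and $\sigma\neq0$. The function $j$ is strictly decreasing, and $xj(x)$ is increasing.

Put $\theta=\rho'/F'=\kappa-v'/F'$. Since $v'=c-xF'$, we have $\theta=\delta+(1-c)x-cxj(x)$. Using $\theta(r)=0$ to eliminate $1-c$, we get
\begin{equation}
\frac{W'(x)}{F'(x)}=\theta(x)-2\delta^+\{j(x)-j(r)\}
=\delta\Big(1-\frac xr\Big)-(2\delta^++cx)\{j(x)-j(r)\}.
\label{eq:Wprime}
\end{equation}
The hypothesis means that $k(r)\geq0$. Therefore
$$
W(r)=\delta^+k(r)\geq0,\qquad r^2F'(r)\theta'(r)=L\rho(r)=\kappa k(r)\geq0.
$$
Moreover $\theta''(x)=2c\int t(x+t)^{-3}\sigma(dt)$ is positive and decreasing. So $\theta$ is positive and increasing on $(r,\infty)$, and on that interval
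\begin{equation}
\frac{\theta(x)}{(x-r)^2}=\frac{\theta'(r)}{x-r}+\int_0^1(1-s)\,\theta''\big(r+s(x-r)\big)ds\quad\text{is decreasing.}
\label{eq:shape}
\end{equation}
The first form of \eqref{eq:Wprime} now shows that $W>0$ on $(r,A]$. If $\delta\leq0$, the second form shows that $W'\leq0$ on $(0,r)$. This proves (i), and (ii) is then trivial. From here on we assume $\delta>0$.

\medskip
\noindent\textit{Step 2: the range of the parameters.} Let $p=rj(r)$. From \eqref{eq:j},
\begin{equation}
q(r)=\frac{1+p}{1+p+r},\qquad\kappa=rp,\qquad\alpha\kappa=2p^2,\qquad\delta=r\{p-q(r)\}.
\label{eq:p}
\end{equation}
The inequality $q(r)\geq\frac12$ says that $r\leq1+p$, with equality when $r=\bar r$. Hence $p\leq\bar rj(\bar r)=\bar r-1$. By \eqref{eq:values} and \eqref{eq:j},
\begin{equation}
|j(1/4)-0.7268|<10^{-4},\qquad|j(5/4)-0.4371|<10^{-4}.
\label{eq:jvalues}
\end{equation}
So the increasing function $xj(x)-q(x)$ is negative at $5/4$, while it is positive at $r$. In summary,
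\begin{equation}
\frac54<r\leq1+p,\qquad p<0.64,\qquad\frac\delta c=\frac p{q(r)}-1\leq2p-1<\frac27.
\label{eq:range}
\end{equation}

\medskip
\noindent\textit{Step 3: proof of (i).} For $0<x<r$,
$$
\frac{j(x)-j(r)}{1-x/r}=\int\frac r{r+t}\,\frac{\sigma(dt)}{x+t}\;\geq\;I(x):=\int\frac{5/4}{5/4+t}\,\frac{\sigma(dt)}{x+t}=\frac{j(x)-j(5/4)}{1-4x/5},
$$
where the last quotient is extended by continuity at $5/4$. The Cauchy-Schwarz inequality gives $2(I')^2\leq II''$. So $1/I$ is concave and lies below its tangent at $1/4$. With $D=j(1/4)-j(5/4)$, the value and the slope at that point are
$$
\frac{0.8}D<2.77,\qquad\frac{0.8\{-j'(1/4)-D\}}{D^2}\in(3.3,\,3.5).
$$
Here we used \eqref{eq:jvalues}, and the relation $-j'=4j^2+20j-16$ at $x=1/4$ from \eqref{eq:riccati}. It follows that
$$
1/I(x)\leq2+\tfrac72x\leq2+cx/\delta.
$$
By \eqref{eq:Wprime}, $W'\leq0$ on $(0,r)$. Since $W(r)\geq0$, this proves (i).

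\medskip
\noindent\textit{Step 4: reduction of (ii).} Let $S_0=S/S(r)$ and $M=e^{-1/r}v'(r)$. Integration by parts gives
$$
\int_r^AS_0\,L\phi\,dm=\frac{\phi(A)-\phi(r)}{S(r)}-e^{-1/r}\phi'(r).
$$
Taking $\phi=v$ and $\phi=h$, and using $\alpha\kappa=2p^2$, we find
$$
\int_r^AS_0h\,dm=M,\qquad\int_r^AS_0K\,dm=\frac{g_*}{S(r)}-\frac{(1-2p^2)M}\kappa.
$$
So (ii) follows from the two inequalities
\begin{equation}
\frac{\delta(1-2p^2)}{\kappa^2}\;\leq\;\frac1{20}\;\leq\;\frac1{\kappa M}\int_r^AS_0\rho\,dm.
\label{eq:twenty}
\end{equation}
The first is algebraic. By \eqref{eq:p},
$$
\frac\delta{\kappa^2}=\frac1{p^2}\Big(\frac1{1+p+r}-\frac{1-p}r\Big)\leq\frac{2p-1}{2p^2(1+p)},
$$
because for fixed $p<3/4$ the bracket increases with $r$ on $(0,1+p]$. As $1-2p^2>0$, it remains to observe that for $0<p<0.64$
$$
p^2(1+p)-10(2p-1)(1-2p^2)=\frac{(41p-24)^2(41p+29)+(106-164p)}{1681}>0.
$$

\medskip
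\noindent\textit{Step 5: the second inequality in \eqref{eq:twenty}.} The function $v$ is strictly concave and vanishes at $r$ and $A$. Let $x_0\in(r,A)$ be the zero of $v'$. Then $\theta(x_0)=\kappa$, and $Lv=-h$ gives $\int_r^{x_0}h\,dm=M$. We first show that
\begin{equation}
x_0\leq6r+\tfrac52.
\label{eq:x0}
\end{equation}
The integral formulas for $F'$ and $q$ give
\begin{equation}
(1+2x)F'(x)=1-x^2F''(x)=1+\int_0^\infty\Big(\frac{xs}{1+xs}\Big)^2e^{-s}ds
\label{eq:factor}
\end{equation}
and $-xq'(x)=\int_0^\infty xs(1+xs)^{-2}e^{-s}ds\leq\frac14$. So on $[5/4,1.64]$ the function $F(y)+q(6y+\frac52)$ has derivative at least $\frac15-\frac6{40}>0$. By \eqref{eq:values}, its value at $1.64$ is less than $0.82+0.18=1$. Hence $v'(6r+\frac52)<0$, which proves \eqref{eq:x0}.

Next, $\rho(x)/h(x)$ is the $dF$-average of $\theta$ over $[r,x]$, so it increases with $x$. Since $0\leq S_0\leq1$,
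$$
\big(S_0(x)-\ind{x<x_0}\big)\Big(\rho(x)-\frac{\rho(x_0)}{h(x_0)}h(x)\Big)\geq0,\qquad r\leq x\leq A.
$$
Integrate against $dm$, as in the proof of the Neyman-Pearson lemma. The terms containing $h$ cancel, leaving $\int_r^AS_0\rho\,dm\geq\int_r^{x_0}\rho\,dm$. On $(r,x_0)$ put
$$
z=\frac{x-r}{x_0-r},\qquad\omega=F'(x)\big(e^{-1/x_0}-e^{-1/x}\big),\qquad\omega_0=\frac{1-z}{(1+5z)^2}.
$$
By Fubini's theorem, $\int_r^{x_0}\rho\,dm=\int_r^{x_0}\theta\omega\,dx$ and $M=\int_r^{x_0}\omega\,dx$. By \eqref{eq:shape}, $\theta\geq\kappa z^2$ on $(r,x_0)$. Thus
\begin{equation}
\frac1{\kappa M}\int_r^AS_0\rho\,dm\geq\frac{\int_r^{x_0}z^2\omega\,dx}{\int_r^{x_0}\omega\,dx}.
\label{eq:moment}
\end{equation}
Up to a positive constant, $\omega/\omega_0$ equals
$$
(1+2x)F'(x)\cdot\frac{e^{-1/x_0}-e^{-1/x}}{(1+2x)^{-1}-(1+2x_0)^{-1}}\cdot\Big(\frac{1+5z}{1+2x}\Big)^2.
$$
All three factors are positive and nondecreasing:
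\begin{itemize}
\item For the first, this follows from \eqref{eq:factor}.
\item The second is a chord slope of $e^{-1/x}$ regarded as a function of $-(1+2x)^{-1}$. That function is convex, since its derivative $\frac12e^{-1/x}(2+1/x)^2$ increases with $x$.
\item The third is the square of a ratio of affine functions. Its endpoint values satisfy $1/(1+2r)\leq6/(1+2x_0)$ by \eqref{eq:x0}.
\end{itemize}
Apply Chebyshev's integral inequality to the nondecreasing functions $z^2$ and $\omega/\omega_0$, with weight $\omega_0$. It bounds the right side of \eqref{eq:moment} from below by
$$
\frac{\int_0^1z^2(1-z)(1+5z)^{-2}dz}{\int_0^1(1-z)(1+5z)^{-2}dz}=\frac{55-26\log6}{50(5-\log6)}.
$$
This exceeds $1/20$ because $\log6<1.8<85/47$. So \eqref{eq:twenty} holds, and (ii) is proved.\qed

\bigskip
\noindent\textbf{Proof of Lemma~\ref{lem:improve}:}
Write $J_*=J(T_*)$, which is at most $F(A)$. Put $\Delta=J_*-g_*>0$ and $N_\lambda(T)=a_\lambda(T)-J_*b_\lambda(T)$. Then $N_\lambda(T_*)\leq0$ for all $\lambda>0$. By \eqref{eq:Tstar} and \eqref{eq:two},
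$$
N_\lambda(T_*)=-\Delta b_\lambda(T_*)+\lambda\ell_\lambda(v)\longrightarrow-\Delta\gamma\qquad(\lambda\downarrow0).
$$
Fix $\lambda_0>0$ such that $N_\lambda(T_*)\leq-\frac34\Delta\gamma$ for $\lambda\leq\lambda_0$.

\medskip
\noindent\textit{Step 1: a larger head start.} For $0<\epsilon<\gamma/2$, let $x=r_*+\epsilon$ and $T_\epsilon=T^x_A$. By Lemma~\ref{lem:basic},
$$
N_\lambda(T_\epsilon)=-\Exp_\infty\Big[\int_0^{T_\epsilon}e^{-\lambda t}\{\Delta+h(R^x_t)\}dt\Big].
$$
Let $\zeta$ be the exit time of $R^x$ from $(r_*,A)$. Since $h\geq0$ on this interval, the strong Markov property gives
\begin{equation}
N_\lambda(T_\epsilon)\leq-\Delta\,\Exp_\infty\Big[\int_0^\zeta e^{-\lambda t}dt\Big]+\Exp_\infty\big[e^{-\lambda\zeta}\ind{R^x_\zeta=r_*}\big]N_\lambda(T_*).
\label{eq:split}
\end{equation}
Both terms are nonpositive. To estimate the first, apply It\^o's formula to $\phi(y)=(y-r_*)(A-y)$:
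$$
\frac{\epsilon\gamma}2\leq\phi(x)=\Exp_\infty\Big[\int_0^\zeta e^{-\lambda t}(\lambda\phi-L\phi)(R^x_t)dt\Big]\leq C(1+\lambda)\Exp_\infty\Big[\int_0^\zeta e^{-\lambda t}dt\Big],
$$
where $C$ bounds $|\phi|$ and $|L\phi|$ on $[r_*,A]$. In the second term of \eqref{eq:split}, the expectation tends to 1 as $\epsilon\downarrow0$, uniformly for $\lambda\leq\lambda_0$, because the diffusion is nondegenerate at $r_*>0$. So there is $c_1>0$ such that, for all small $\epsilon$,
\begin{equation}
N_\lambda(T_\epsilon)\leq-\frac{2c_1\epsilon}{1+\lambda}\quad(\lambda>0),\qquad N_\lambda(T_\epsilon)\leq-\frac{\Delta\gamma}2\quad(0<\lambda\leq\lambda_0).
\label{eq:gain}
\end{equation}

\medskip
\noindent\textit{Step 2: restoring the false alarm period.} Since $F(B)/B=q(B)\to0$, we can fix $B>A$, independently of $\epsilon$, with
$$
\frac{F(B)}{B-A}\leq\frac{c_1\lambda_0}{1+\lambda_0}.
$$
The $\Pro_\infty$-law of $T_\epsilon$ has no atoms. Indeed, given the bridge $\{\xi_s-s\xi_t/t\}_{s\leq t}$, formula \eqref{eq:R} makes $R^x_t$ a strictly increasing function of the independent Gaussian variable $\xi_t$, so $\Pro_\infty(R^x_t=A)=0$. For small $\epsilon$ we may therefore choose $t_0$ such that $Q=\{T_\epsilon>t_0\}$ has $\Pro_\infty(Q)=\epsilon/(B-A)$.

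Let $T=T^x_B$ on $Q$, and $T=T_\epsilon$ otherwise. This is the stopping time whose threshold rises from $A$ to $B$ after time $t_0$. By Lemma~\ref{lem:basic} and the strong Markov property,
$$
\Exp_\infty[T]=\gamma-\epsilon+(B-A)\Pro_\infty(Q)=\gamma.
$$

The difference $(T-t)^+-(T_\epsilon-t)^+$ equals $T-(T_\epsilon\vee t)$ on $Q\cap\{T>t\}$ and vanishes elsewhere. After the change, the mean time needed to reach $B$ from below is at most $F(B)$. Hence
\begin{equation}
\Exp_t[(T-t)^+]-\Exp_t[(T_\epsilon-t)^+]\leq F(B)\Pro_t(Q,\,T>t)\leq F(B)\Pro_\infty(Q,\,T>t).
\label{eq:cost}
\end{equation}
The last step holds because the event is $\{T^x_A>t_0,\,T^x_B>t\}$, and by \eqref{eq:R} adding a nonnegative drift to $\xi$ can only raise the path of $R^x$. Since $b_\lambda(T)\geq b_\lambda(T_\epsilon)$, we conclude that
$$
N_\lambda(T)-N_\lambda(T_\epsilon)\leq F(B)\,\Exp_\infty\Big[\mathbf 1_Q\int_0^Te^{-\lambda t}dt\Big].
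$$
For $\lambda\geq\lambda_0$, the right side is at most $F(B)\Pro_\infty(Q)/\lambda\leq c_1\epsilon/(1+\lambda)$. For $\lambda\leq\lambda_0$, it is at most $F(B)\Exp_\infty[\mathbf 1_QT^0_B]$, which tends to 0 with $\epsilon$ because $T^0_B$ is integrable. Combined with \eqref{eq:gain}, this gives $N_\lambda(T)\leq-c_1\epsilon/(1+\lambda)$ for all $\lambda>0$, once $\epsilon$ is small.

Finally, $b_\lambda(T)\leq\min\{\gamma,1/\lambda\}$, so $(1+\lambda)b_\lambda(T)\leq1+\gamma$. Using also \eqref{eq:cost} at $t=0$, we obtain for small $\epsilon$
$$
\sup_{\lambda>0}\frac{a_\lambda(T)}{b_\lambda(T)}\leq J_*-\frac{c_1\epsilon}{1+\gamma},\qquad\Exp_0[T]\leq g_*+c_1\epsilon<J_*.
$$
By \eqref{eq:risk}, $J(T)<J_*$.\qed

\end{document}
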